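# Manifold Coverage Provably Costs Memorization: Sharp Rates for Sample-Independent Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Hsieh and He showed that a diffusion model with a coarse score, trained on $N$ points of a $k$-dimensional $C^\beta$ manifold, comes within $\tilde O(1/N)$ in squared Hellinger distance of a surrogate law. The surrogate covers the manifold inside a tube of thickness $\alpha=\tilde O(N^{-\beta/(2k)})$, but it is itself a function of the training set. We determine what is possible when the surrogate must not depend on the training set. Over all generators and all such covering surrogates, the optimal risk is
$$\min\{1,\ (N\alpha^{k/\beta})^{-1-2\beta/k}\}$$
up to constant factors, at every coverage resolution. Above the threshold for manifold estimation, this is also the least mutual information between the training set and a generated point that lies within $\alpha$ of the manifold. Consequently, the guarantee of Shen et al. can be met with a sample-independent surrogate if and only if $\beta\ge k/2$, and its rate can be beaten polynomially if $\beta>k/2$. For surrogates that depend on the manifold alone, the exponent $1+2\beta/k$ drops to $2\beta/k$ and the threshold becomes $\beta\ge k$.

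## 1 Introduction

One way to see whether a diffusion model generalizes is to train it twice, on disjoint data. Models that memorize give different outputs, while models that generalize give nearly the same ones (Kadkhodaie et al., 2024). Such agreement does not require either model to have learned the population. It requires only that both be close to some common law.

Shen, Hsieh and He (2026) develop a theory in which the population is indeed replaced by an easier target. Let the population $\mu$ live on a $k$-dimensional $C^\beta$ submanifold $M\subset\mathbb R^D$. Up to a large-noise training error, their sampler is $\tilde O(1/N)$-close in squared Hellinger distance to a *surrogate*. This law covers $M$ at resolution $\delta=\tilde O(N^{-\beta/(4k)})$ inside a tube of thickness $\alpha=\tilde O(N^{-\beta/(2k)})$.

The surrogate is the image of a smoothed population under the *learned* flow, so it changes with the training set. Closeness to it therefore leaves open how much the output depends on the sample. This suggests a question:

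> *How fast can a generator approach a covering law that **does not depend** on its training set?*

**A sample-independence criterion.** We let the learner choose any generator and any rule $\mu\mapsto\nu_\mu$ such that $\nu_\mu$ covers $M$ at thickness $\alpha$. The rule may depend on $N$ and $\alpha$, but not on the sample. The risk is the worst-case expected squared Hellinger distance from the generated law to $\nu_\mu$. It turns out to be governed by one number,
$$n:=N\alpha^{k/\beta}.$$

**Theorem 1 (Main; informal).** *The optimal risk is of exact order $\min\{1,n^{-1-2\beta/k}\}$, whatever the resolution $\delta$. If $\nu_\mu$ may depend only on $M$, the optimal risk is $\min\{1,n^{-2\beta/k}\}$ up to a factor $N^{o(1)}$.*

At the thickness used by Shen et al., this reads as follows.

| Surrogate depends on | Optimal risk at $\alpha=N^{-\beta/(2k)}$ | Rate $\tilde O(1/N)$ attainable |
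|---|---|---|
| the population | $N^{-1/2-\beta/k}$ | iff $\beta\ge k/2$ |
| the manifold only | $N^{-\beta/k+o(1)}$ | iff $\beta\ge k$ |

These bounds do not contradict their theorem. They show how far it can be strengthened, by diffusion models or by any other method. The thinnest tube compatible with risk $1/N$ has
$$\alpha\asymp N^{-2\beta^2/(k(2\beta+k))}.$$
At a small constant thickness, the optimal risk is $N^{-1-2\beta/k}$, which is faster than parametric.

**Intuition and technical highlights.** The sample spacing is $h=N^{-1/k}$. On a patch of width $\ell\asymp\alpha^{1/\beta}$, the manifold is within $\alpha$ of a polynomial graph. Such a patch holds about $n$ sample points.

1. **Gaps hide geometry.** Between sample points, the manifold can move by $h^\beta$ without being detected.
2. **Averaging helps, but only within a patch.** Averaging over $n$ gaps reduces the fluctuation to $h^\beta/\sqrt n$. Averaging over a wider region would leave the tube. The resulting squared Hellinger distance is $(h^\beta/(\alpha\sqrt n))^2=n^{-1-2\beta/k}$.
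3. **The average depends on the density.** An irregular density can conceal a systematic displacement of almost $h^\beta$. A surrogate that depends on $\mu$ can absorb this bias. One that depends only on $M$ cannot.

**Our approach.** The difficulty in the lower bound is that the quantity being estimated is an arbitrary nonlinear function of $\mu$, chosen by the learner. We handle it with a prior that has two scales. Coverage forces the surrogate to respond to the coarse scale. A Cramér–Rao argument then forces it to respond to the fine scale, a constant fraction of which is unobserved.

For the upper bound, we estimate the squared-distance potential from a bounded number of nearest neighbors and then mollify it. Locality gives the gain of $\sqrt n$, with no logarithmic loss and no smoothness assumption on the density.

### Literature Review

**Learning geometry versus learning distributions.** The minimax Hausdorff rate for $C^\beta$ manifolds is $N^{-\beta/k}$ up to logarithms (Aamari and Levrard, 2019). Divol (2022) estimates measures on unknown manifolds in Wasserstein distance. Li et al. (2025) and Alieva et al. (2026) show that support recovery tolerates large score errors, and Chen and Slepčev (2026) study generation through a learned projection. Smoothing the empirical measure at a fixed noise level gives rate $1/N$ toward a sample-independent law (Goldfeld et al., 2020), which is the source of the parametric rate in Shen et al. We know of no earlier determination of the optimal rate over covering targets, even at constant thickness.

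**Stability and memorization.** Closeness to a law determined by the population is the idea behind perfect generalization (Cummings et al., 2016). It is closely related to replicability (Impagliazzo et al., 2022), statistical indistinguishability (Kalavasis et al., 2023) and mutual-information stability (Xu and Raginsky, 2017). Bi et al. (2026) find the bias that novelty or privacy forces on the *average* output law. We study the fluctuation around that average.

**Related techniques.** The scale $N^{-\beta/k-1/2}$ is Bakhvalov's (1959) rate for randomized integration. Leluc et al. (2025) obtain it with nearest neighbors at low smoothness. Those results concern a prescribed linear functional, whereas our lower bound applies to all faithful targets at once.

Our lower bound for geometric surrogates uses three known ideas:

- correlated perturbations of design and signal (Robins et al., 2009);
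- moment matching for Poisson counts (Wu and Yang, 2019);
- a chain of nearby instances, as in replicability lower bounds.

Aronow and Lopatto (2026) encounter the same factor $e^{-C\sqrt{\log N}}$ in variance estimation under rough design.

## 2 Preliminaries and problem setup

**Manifolds and populations.** Fix integers $1\le k<D$ and $\beta\ge2$, and positive constants $\zeta,r_0,L,p_{\min},p_{\max}$. Let $\mathfrak M$ be the class of compact, connected, boundaryless $k$-dimensional submanifolds $M\subset\mathbb R^D$ that have reach at least $\zeta$ and the following charts. For each $y\in M$ there is a $C^\beta$ map $g_y:T_yM\cap B(0,r_0)\to N_yM$ with
$$g_y(0)=0,\qquad Dg_y(0)=0,\qquad \|D^jg_y\|\le L\quad(2\le j\le\beta).$$
The image of $\Psi_y(u):=y+u+g_y(u)$ lies in $M$ and contains $M\cap B(y,r_0)$.

The model $\mathcal P$ consists of the laws $\mu=p\,\mathrm{vol}_M$ with $M\in\mathfrak M$ and $p_{\min}\le p\le p_{\max}$. The training set $S=(y_1,\dots,y_N)$ is i.i.d. from $\mu$.

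For the lower bounds, the model must leave room for perturbations. We assume that there are $\mu_0\in\mathcal P$, with support $M_0$, and $\varepsilon_0\in(0,1)$ such that
$$(\mathrm{id}+F)_\#\frac{\omega\mu_0}{\int\omega\,d\mu_0}\in\mathcal P\quad\text{whenever }\|F\|_{C^\beta(\mathbb R^D)}\le\varepsilon_0\text{ and }1\le\omega\le1+\varepsilon_0. \tag{1}$$
For example, the uniform law on a unit $k$-sphere qualifies when $\zeta,r_0,p_{\min}$ are small and $L,p_{\max}$ are large.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the model, but not on $N$, $\alpha$ or $\mu$.

**Tubes and projections.** Write $\mathcal T_r(M)=\{x:\operatorname{dist}(x,M)\le r\}$. Let $\pi$ be the nearest-point projection and $\eta=\frac12\operatorname{dist}^2(\cdot,M)$, so that $\nabla\eta(x)=x-\pi(x)$ near $M$. We use three standard consequences of positive reach (Federer, 1959; Aamari and Levrard, 2019).

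- **(G1)** For $y,y'\in M$, we have $\operatorname{dist}(y'-y,T_yM)\le\|y'-y\|^2/(2\zeta)$. Also $\pi(y+v)=y$ for $v\in N_yM$ with $\|v\|<\zeta$.
- **(G2)** The diameter of $M$ is $\lesssim1$. Euclidean and geodesic balls of radius $r$ centered on $M$ have $\mu$-mass $\asymp\min\{r,1\}^k$.
- **(G3)** On $\mathcal T_{\zeta/2}(M)$, the normal coordinates $(y,v)\mapsto y+v$ have Jacobian $\asymp1$.

In particular,
$$\operatorname{Leb}\big(\mathcal T_r(M)\cap B(x,A)\big)\lesssim r^{D-k}A^k\qquad(0<r\le A\le\zeta/2). \tag{2}$$
Hence $\mathcal T_r(M)$ fills a fraction $\lesssim r/A$ of any small cube of side $\asymp A$.

**Coverage and faithfulness.** Following Shen et al., a law $\nu$ *$(\alpha,\delta,c)$-covers* $\mu$ if
$$\nu\big(\mathcal T_\alpha(M)\cap\pi^{-1}(B)\big)\ge c\,\mu(B)$$
for every geodesic ball $B\subset M$ of radius $\delta$.

We call $\nu$ *$(\alpha,c)$-faithful* if $\nu(\mathcal T_\alpha(M))\ge c$. Coverage at any resolution implies $(\alpha,c')$-faithfulness with $c'\gtrsim c$. To see this, sum over a maximal disjoint family of $\delta$-balls. The doubled balls cover $M$, so by (G2) the family has total mass $\gtrsim1$.

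## 3 Sharp Rates toward Sample-Independent Surrogates

Our lower bounds assume only faithfulness. Our upper bounds provide full support in the tube and coverage at every resolution. The same rates therefore hold under any requirement between these two.

### 3.1 Setup: generators and surrogates

A *generator* maps $S$ and an independent random seed to a probability measure $\hat\mu$ on $\mathbb R^D$. A *surrogate* is a map $\mu\mapsto\nu_\mu$ from $\mathcal P$ to probability measures. Both maps are measurable, and both may depend on $N$ and $\alpha$.

A surrogate is faithful, or covering, if $\nu_\mu$ has that property for every $\mu$. It is *geometric* if $\nu_\mu$ depends only on the support $M$. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, set
$$\operatorname{Risk}(\hat\mu,\nu):=\sup_{\mu\in\mathcal P}\mathbb E\,H^2(\hat\mu,\nu_\mu).$$

### 3.2 Lower bounds for arbitrary generators

**Key intuition: a wide bump is a sum of narrow ones.** A faithful surrogate must move when the manifold receives a bump of width $\ell$ and height much larger than $\alpha$. That bump can be assembled from bumps of width $h$ and height $h^\beta$. The surrogate must therefore react to the narrow bumps, including those that contain no sample point.

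**Theorem 2 (Population surrogates).** *For every $c\in(0,1]$ there are $\alpha_0,c_1>0$ with the following property. For all $N\ge1$ and $0<\alpha\le\alpha_0$, every generator and every $(\alpha,c)$-faithful surrogate satisfy*
$$\operatorname{Risk}(\hat\mu,\nu)\ge c_1\min\{1,\ n^{-1-2\beta/k}\}.$$

If the surrogate ignores the density, the density can be varied freely to hide the narrow bumps. This costs almost a full factor of $n$.

**Theorem 3 (Geometric surrogates).** *For every $c\in(0,1]$ there are $\alpha_0,N_0,C>0$ with the following property. For all $N\ge N_0$ and $0<\alpha\le\alpha_0$, every generator and every $(\alpha,c)$-faithful geometric surrogate satisfy*
$$\operatorname{Risk}(\hat\mu,\nu)\ge e^{-C\sqrt{\log N}}\min\{1,\ n^{-2\beta/k}\}.$$

The proofs are in Appendices A and B.

### 3.3 Mollified distance potentials as optimal generators

**Key intuition: interpolate locally, then average.** The potentials of Shen et al. vanish at every training point. We impose this condition only in a local preliminary estimate. We then average at the largest scale that keeps the output in the tube.

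**Construction.** Let $m$ be a large constant and $\varepsilon$ a small one, and put $\ell=(\varepsilon\alpha)^{1/\beta}$. Let $S_m(z)$ be the $m$ sample points nearest to $z$, with ties broken by index. Define
$$\hat\eta(z):=\inf\big\{\tfrac12\operatorname{dist}^2(z,M'):\ M'\in\overline{\mathfrak M},\ S_m(z)\subset M'\big\}.$$
Here $\overline{\mathfrak M}$ is the Hausdorff closure of $\mathfrak M$, used only to make $\hat\eta$ measurable. Its members obey the same bounds, with $D^{\beta-1}g_y$ Lipschitz. Since $M$ is admissible, $0\le\hat\eta\le\eta$.

Fix a smooth kernel $\chi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Put $\chi_\ell=\ell^{-D}\chi(\cdot/\ell)$. Fix a Lipschitz function $\varphi:\mathbb R^D\to[0,1]$ that equals $1$ on $B(0,\frac14)$ and vanishes outside $B(0,\frac12)$. Set
$$\hat V:=\nabla(\chi_\ell*\hat\eta),\qquad \hat w(x):=\varphi\big(\hat V(x)/\alpha\big)\,\mathbf 1\{\operatorname{dist}(x,S)\le\ell\}.$$
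The field $\hat V$ estimates $x-\pi(x)$, so $-\hat V/t$ plays the role of a coarse score at noise level $t$.

Finally, let $z_0$ be a small constant multiple of $\alpha^{(D-k)/2}$, and let $Z=\max\{\|\hat w\|_{L^2},z_0\}$. The generator is
$$\hat\mu:=\frac{\hat w(x)^2}{Z^2}\,dx+\Big(1-\frac{\|\hat w\|_{L^2}^2}{Z^2}\Big)\delta_0. \tag{3}$$
The atom is a default output for the rare samples on which $\hat w$ has too little mass.

**Theorem 4 (Matching upper bounds).** *There are $\alpha_0,n_0,c_0>0$ such that the following holds for $\alpha\le\alpha_0$ and $n\ge n_0$. There exist a surrogate $\nu$ and a geometric surrogate $\nu^{\rm geo}$, both supported in $\mathcal T_\alpha(M)$ and both $(\alpha,\delta,c_0)$-covering for every $\delta>0$, for which the generator (3) satisfies*
$$\operatorname{Risk}(\hat\mu,\nu)\lesssim n^{-1-2\beta/k},\qquad \operatorname{Risk}(\hat\mu,\nu^{\rm geo})\lesssim n^{-2\beta/k}.$$
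*Moreover, a draw $X\sim\hat\mu$ has mutual information $I(S;X)\lesssim n^{-1-2\beta/k}$ under every $\mu\in\mathcal P$.*

The proof is in Appendix C. For $n<n_0$, take the uniform law on the tube as surrogate and use $H^2\le2$. Theorems 2–4 then give Theorem 1.

### 3.4 From Hellinger risk to memorization

The same rate governs two quantities whose definitions involve no surrogate.

**Corollary 5 (Least memorization).** *Fix $c\in(0,1)$, and let $\alpha$ be small enough and $n$ large enough. Consider all generators whose output $X$ satisfies $\mathbb P(\operatorname{dist}(X,M)\le\alpha)\ge c$ for every $\mu\in\mathcal P$. Let $\hat\mu'$ come from an independent training run. Then*
$$\inf_{\hat\mu}\sup_{\mu\in\mathcal P}I(S;X)\ \asymp\ \inf_{\hat\mu}\sup_{\mu\in\mathcal P}\mathbb E\,H^2(\hat\mu,\hat\mu')\ \asymp\ (N\alpha^{k/\beta})^{-1-2\beta/k},$$
*with constants that also depend on $c$.*

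The guarantee of Shen et al. is stated with high probability. The thresholds persist in that form.

**Corollary 6 (When the near-parametric rate is possible).** *Let $\alpha$ be $N^{-\beta/(2k)}$ times a fixed power of $\log N$. Fix $c\in(0,c_0]$ and any resolutions $\delta=\delta_N>0$. The following are equivalent:*

1. *Some generator and some $(\alpha,\delta,c)$-covering surrogate satisfy $H^2(\hat\mu,\nu_\mu)=\tilde O(1/N)$ with probability at least $2/3$, uniformly over $\mathcal P$.*
2. *$\beta\ge k/2$.*

*For geometric surrogates, the same equivalence holds with $\beta\ge k$.*

Both corollaries are proved in Appendix D.

## 4 Conclusion

A generator that stays within $\alpha$ of an unknown manifold must depend on its training set. We have found the least possible dependence up to constants. It is set by the thickness $\alpha$, and fine coverage along the manifold adds nothing to it. When $n$ is polynomial in $N$, the optimal rate requires a target that depends on the sampling density, although the generator never estimates that density.

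**Open directions.**

1. **Trained networks.** The lower bounds apply to every diffusion model. The upper bound is a statistical construction, and we have not shown that score matching finds it or that it is efficient to compute.
2. **The subpolynomial gap.** For geometric surrogates, the two bounds differ by $e^{O(\sqrt{\log N})}$.
3. **Ambient dimension.** Our constants depend on $D$, and the sharp dependence is open.

# Appendix

Throughout, $h=N^{-1/k}$, so that $n^{\beta/k}=\alpha/h^\beta$.

## A Proof of Theorem 2

### A.1 Tools for both lower bounds

**Square-root densities.** Let $\rho=\operatorname{Risk}(\hat\mu,\nu)$. Convolve $\hat\mu$ and $\nu_\mu$ with the uniform law on $B(0,\alpha)$. Let $\hat U$ and $U_\mu$ be the square roots of the resulting densities. They are unit vectors in $L^2(\mathbb R^D)$. Convolution does not increase Hellinger distance, so
$$\mathbb E\|\hat U-U_\mu\|^2\le\rho,\qquad \|U_\mu\mathbf 1_{\mathcal T_{2\alpha}(M)}\|^2\ge c. \tag{4}$$

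**Spline deformations.** Let $\psi$ be the $(\beta+2)$-fold convolution of the indicator of $[-\frac12,\frac12]^D$. It is a nonnegative $C^\beta$ function supported in a cube of side $\beta+2$. It is bounded away from zero on $[-\frac12,\frac12]^D$, and its integer translates sum to one.

For a spacing $b$ and bounded coefficients $a_j\in\mathbb R^D$, put
$$F_a(x)=\sum_{j\in\mathbb Z^D}a_j\,\psi(x/b-j).$$
We call the support of $\psi(\cdot/b-j)$ *cell $j$*. For $0\le r\le\beta$,
$$\|D^rF_a\|_\infty\lesssim b^{-r}\sup_j\|a_j\|,\qquad\text{and}\qquad \|D^rF_a\|_\infty\lesssim\|D^rf\|_\infty\ \text{ if }a_j=f(bj). \tag{5}$$
The second bound holds because a partial derivative of $F_a$ is a spline of lower order. Its coefficients are the corresponding difference quotients of $a$.

### A.2 The two-scale argument

A generator may ignore extra samples. If $n<1$, we may therefore increase $N$ until $n\in[1,2]$. So assume $n\ge1$, that is, $h^\beta\le\alpha$. Taking $\alpha_0$ small then makes $N$ large.

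**Step 0: the prior.** Let $K\ge1$ be a large constant, chosen in Step 3. Implied constants do not depend on $K$. Put $A=K\alpha$ and $\ell=(A/\varepsilon)^{1/\beta}$, where $\varepsilon\le1$ is a small constant.

Let $\mathcal Q=\{q\in\mathbb Z^D:\operatorname{dist}(\ell q,M_0)\le1\}$. Draw $\theta_q$, $q\in\mathcal Q$, independently and uniformly from $[-1,1]^D$, and define the coarse field
$$f_\theta(x)=A\sum_{q\in\mathcal Q}\theta_q\,\psi(x/\ell-q).$$

For the fine scale, use spacing $b=h$. Let $J$ be the finite set of cells that meet $M_0$, and set
$$a_j=f_\theta(hj)+\varepsilon h^\beta\xi_j.$$
Here $\xi_j=0$ for $j\notin J$. For $j\in J$, all coordinates of all $\xi_j$ are independent, with density proportional to $(1-t^2)_+^2$. This density is $C^1$ and has finite Fisher information.

By (5), $\|F_a\|_{C^\beta}\lesssim\varepsilon$. Fix $\varepsilon$ so that (1) gives $\mu_a:=(\mathrm{id}+F_a)_\#\mu_0\in\mathcal P$. The vector $U:=U_{\mu_a}$ is a function of $(a_j)_{j\in J}$. Define
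$$G(\theta)=\mathbb E[U\mid\theta],\qquad \mathcal V=\mathbb E\|U-G(\theta)\|^2.$$

**Step 1: fine-scale variance cannot be learned.** Write $y_i=x_i+F_a(x_i)$, where the $x_i\sim\mu_0$ are independent of $a$. Let $J_0\subset J$ be the set of cells that contain no $x_i$. Each cell has $\mu_0$-mass $\lesssim1/N$, so $\mathbb P(j\in J_0)\gtrsim1$ for each $j\in J$.

The sample is determined by $\theta$, the $x_i$ and $(\xi_j)_{j\notin J_0}$. Given $\theta$, take the orthogonal Hoeffding decomposition $U=\sum_{I\subset J}U_I$ in the independent variables $\xi_j$. Conditioning on $(\xi_j)_{j\notin J_0}$ keeps exactly the terms with $I\cap J_0=\emptyset$. Conditional expectation is the best predictor, and $J_0$ is independent of $(\theta,\xi)$. Therefore
$$\rho\ \ge\ \sum_{I\ne\emptyset}\mathbb P(I\cap J_0\ne\emptyset)\,\mathbb E\|U_I\|^2\ \gtrsim\ \mathcal V. \tag{6}$$

**Step 2: coarse sensitivity forces fine-scale variance.** Let $C_q=\ell(q+[-\frac12,\frac12)^D)$. Write $U_q=U\mathbf 1_{C_q}$ and $G_q=G\mathbf 1_{C_q}$. Let $\theta^{(q)}$ be $\theta$ with $\theta_q$ replaced by an independent copy.

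By (2), a coordinate $\theta_{q,i}$ affects $\lesssim(\ell/h)^k$ of the coefficients $a_j$ with $j\in J$. It translates each at speed at most $A$. Let $s_{q,i}$ be the derivative, with respect to $\theta_{q,i}$, of the conditional log-density of $(a_j)_{j\in J}$. It is a sum of independent centered terms, so
$$\mathbb E[s_{q,i}^2\mid\theta]\lesssim\Big(\frac\ell h\Big)^k\Big(\frac{A}{\varepsilon h^\beta}\Big)^2=\Big(\frac\ell h\Big)^{k+2\beta}=:\mathcal I.$$

Differentiating under the integral gives $\partial_{\theta_{q,i}}G_q=\mathbb E[(U_q-G_q)s_{q,i}\mid\theta]$. By Cauchy–Schwarz,
$$\|\partial_{\theta_{q,i}}G_q\|^2\lesssim\mathcal I\;\mathbb E\big[\|U_q-G_q\|^2\mid\theta\big].$$
Apply the Poincaré inequality on $[-1,1]^D$ in the variable $\theta_q$, and sum over the disjoint cubes $C_q$. This yields
$$\mathcal W:=\sum_{q\in\mathcal Q}\mathbb E\|G_q(\theta)-G_q(\theta^{(q)})\|^2\lesssim\mathcal I\,\mathcal V. \tag{7}$$

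**Step 3: faithfulness forces coarse sensitivity.** The field $f_\theta$ has Lipschitz constant $\lesssim A/\ell$. Hence $\|F_a-f_\theta\|_\infty\lesssim hA/\ell+\alpha$.

Suppose that $\|x-y-F_a(y)\|\le2\alpha$ for some $y\in M_0$. Then $\|x-y\|\lesssim A$, and
$$\|x-f_\theta(x)-y\|\lesssim\alpha+(h+A)A/\ell\lesssim\kappa A,\qquad\kappa:=K^{-1/\beta}+\ell.$$
We used $h/\ell\le K^{-1/\beta}$ and $A/\ell\le\ell$. Thus the $2\alpha$-tube around the support of $\mu_a$ is contained in
$$E_\theta:=\{x:\ x-f_\theta(x)\in\mathcal T_{C\kappa A}(M_0)\}\subset\bigcup_{q\in\mathcal Q}C_q.$$

Fix $x\in C_q$ and condition on $\theta^{(q)}$. Then $x-f_\theta(x)$ is uniform on a cube of side $\asymp A$. By (2), $\mathbb P(x\in E_\theta\mid\theta^{(q)})\lesssim\kappa$. Consequently,
$$\sum_q\mathbb E\|G_q(\theta^{(q)})\mathbf 1_{E_\theta}\|^2\lesssim\kappa\sum_q\mathbb E\|G_q(\theta)\|^2\le\kappa.$$

Now write $U_q=(U_q-G_q(\theta))+(G_q(\theta)-G_q(\theta^{(q)}))+G_q(\theta^{(q)})$. By (4),
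$$c\le\mathbb E\|U\mathbf 1_{E_\theta}\|^2\le3\mathcal V+3\mathcal W+C\kappa.$$
Choose $K$ large and then $\alpha_0$ small, so that $C\kappa\le c/2$. Since $\mathcal I\ge1$, (6) and (7) give $\rho\gtrsim c/\mathcal I$. Finally,
$$\mathcal I=(K/\varepsilon)^{2+k/\beta}\,n^{1+2\beta/k}.\qquad\blacksquare$$

## B Proof of Theorem 3

Increasing $\alpha$ preserves faithfulness, so we may assume $n\ge1$. Use the tools of Appendix A.1, and write $U(M)$ for $U_\mu$, which now depends only on the support. Put $s=\sqrt{\log N}$ and $P=1+\beta/k$. Constants may depend on $c$, and $N$ is large.

**Step 1: a short translation moves the surrogate.** Let $A=K\alpha$, and let $v$ be uniform on $[-A,A]^D$. By (2), a fixed point lies in $\mathcal T_{2\alpha}(M_0+v)$ with probability $\lesssim1/K$. For a large constant $K$, some $v$ therefore satisfies
$$\|U(M_0)\mathbf 1_{\mathcal T_{2\alpha}(M_0+v)}\|^2\le c/4.$$
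Fix this $v$. By (4),
$$\|U(M_0+v)-U(M_0)\|\ge\sqrt c/2. \tag{8}$$

**Step 2: divide the translation into stages.** Use splines of spacing $b=(e^{-s}/N)^{1/k}$. Color each $j\in\mathbb Z^D$ by its residue modulo $\beta+3$. Cells of the same color are disjoint.

Let $R=\lceil A/(\varepsilon b^\beta)\rceil$. Start from $a=0$. In one *stage*, add $v/R$ to all coefficients of one color. After $R$ cycles through the colors, $F_a\equiv v$. The number of stages is at most $e^{Cs}n^{\beta/k}$.

At all times, even if only part of a color has been updated, $a$ is a constant sequence plus a sequence with values in $\{0,v/R\}$. By (5), $\|F_a\|_{C^\beta}\lesssim A+\varepsilon$. This is at most $\varepsilon_0$ when $\varepsilon$ and $\alpha_0$ are small.

We claim that each stage moves $U$ by at most
$$e^{Cs}\big(\sqrt\rho+N^{-P}\big). \tag{9}$$
With (8), this gives $\sqrt c/2\le e^{Cs}n^{\beta/k}(\sqrt\rho+N^{-P})$. Since $n\le N$, the contribution of $N^{-P}$ tends to zero, and the theorem follows. It remains to prove (9).

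**Step 3: randomize one stage.** Let $J'$ be the cells of the current color that meet $M_0$. Then $|J'|\le N^2$. Let $\xi\in\{0,1\}^{J'}$ record which of them have been updated, and let $U(\xi)$ be the corresponding vector. Define $G(t)=\mathbb E\,U(\xi)$ for independent $\xi_j\sim\mathrm{Ber}(t)$.

We must bound $\|G(1)-G(0)\|$. With $t_0=N^{-P-2}$, a union bound gives
$$\|G(t_0)-G(0)\|+\|G(1)-G(1-t_0)\|\le4N^{-P}. \tag{10}$$

**Step 4: hide a change of $t$ in the density.** Let $d=\lceil2(P+2)s\rceil$. Lagrange extrapolation from the nodes $1+\varepsilon_0i/d$, $0\le i\le d$, gives a signed measure $\sigma$ on these nodes with
$$\int Q\,d\sigma=Q(0)\quad\text{for all polynomials $Q$ of degree at most }d.$$
Its total variation satisfies
$$1\le\|\sigma\|\le\sum_{i=0}^d\frac{(2d/\varepsilon_0)^d}{i!\,(d-i)!}\le(4e/\varepsilon_0)^d\le e^{Cs}.$$

For $0<\Delta\le\min\{t,1-t\}/\|\sigma\|$, define two laws for a pair $(\xi_j,\omega_j)$:
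$$\Pi_0=\mathrm{Ber}(t)\otimes\frac{|\sigma|}{\|\sigma\|},\qquad\Pi_1=\Pi_0+\Delta\,(\delta_1-\delta_0)\otimes\sigma.$$
The bound on $\Delta$ makes $\Pi_1$ nonnegative. Its first marginal is $\mathrm{Ber}(t+\Delta)$, because $\sigma$ has total mass one.

Draw the pairs independently over $j\in J'$, all from $\Pi_0$ or all from $\Pi_1$. Set $\omega=\omega_j$ on cell $j$ and $\omega=1$ elsewhere. Formula (1) with $F=F_a$ defines a population in $\mathcal P$. Its surrogate is $U(\xi)$, whatever $\omega$ is.

Reveal a Poisson process on $M_0$ with intensity $2N\omega\mu_0$, together with $\xi_j$ for each occupied cell. Except with probability $e^{-\Omega(N)}$, there are at least $N$ points. Choose $N$ of them at random and apply $\mathrm{id}+F_a$. This uses only revealed data and produces an i.i.d. sample from the population. So there is an estimator $\hat U$ based on the revealed data, with $\|\hat U\|\le1$, such that under either prior
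$$\mathbb E\|\hat U-U(\xi)\|\le\sqrt\rho+N^{-P}. \tag{11}$$

**Step 5: the two priors are indistinguishable.** The count in cell $j$ is Poisson with mean $\lambda_j\omega_j$, where $\lambda_j\lesssim Nb^k=e^{-s}$. Given the counts, the positions have the same law under both priors. An empty cell does not reveal $\xi_j$, and it has the same probability under both priors.

The total variation distance between the two laws of the data in cell $j$ is therefore
$$\Delta\sum_{r\ge1}\Big|\int e^{-\lambda_j\omega}\frac{(\lambda_j\omega)^r}{r!}\,d\sigma(\omega)\Big|\le\Delta\|\sigma\|\sum_{l>d}\frac{(4\lambda_j)^l}{l!}\le e^{-sd/2}\le N^{-P-2}.$$
For the first inequality, expand the exponential. The powers $\omega^1,\dots,\omega^d$ integrate to zero, and $\omega\le2$. The second inequality uses $4\lambda_j\le e^{-s/2}$.

The cells are independent, so the laws of all revealed data are within $N^{-P}$ in total variation. The two means of $\hat U$ thus differ by at most $2N^{-P}$. By (11),
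$$\|G(t+\Delta)-G(t)\|\le2\sqrt\rho+4N^{-P}.$$
One can pass from $t_0$ to $1-t_0$ in $\lesssim\|\sigma\|\log(1/t_0)\le e^{Cs}$ admissible increments. Together with (10), this proves (9). $\blacksquare$

## C Proof of Theorem 4

In this appendix, $\|\cdot\|_q$ is the $L^q$ norm over the sample, and $r_1$ is a sufficiently small constant of the model. Once $\varepsilon$ is fixed, we take $\alpha_0$ small and $n_0$ large, so that
$$h\le\ell,\qquad 2\alpha\le\ell\le r_1/10,\qquad N\ge m+2.$$
The constants in Lemmas 7–9 do not depend on $\varepsilon$.

### C.1 Accuracy of the local potential

Let $\mathsf P$ be the space of polynomials of degree at most $\beta-1$ on $\mathbb R^k$, with the supremum norm on the unit ball. Points $u_1,\dots,u_m$ of that ball are *$\Lambda$-norming* if $\|Q\|\le\Lambda\max_i|Q(u_i)|$ for all $Q\in\mathsf P$. Necessarily $\Lambda\ge1$. The next lemma is a form of the local polynomial argument of Aamari and Levrard (2019).

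**Lemma 7.** *Let $d=\operatorname{dist}(z,M)\le\zeta/4$, $y=\pi(z)$ and $r\le r_1$. Suppose that $M'\in\overline{\mathfrak M}$ contains the points $\Psi_y(ru_i)$, where the $u_i\in T_yM$ are $\Lambda$-norming. Then*
$$|\operatorname{dist}^2(z,M')-d^2|\lesssim\Lambda^2(d+r)r^\beta.$$

*Proof.* Let $x_1=\Psi_y(ru_1)$. Let $g'$ be the graph function of $M'$ at $x_1$, and let $P'$ be the orthogonal projection onto $T_{x_1}M'$. The map
$$F(x)=(I-P')(x-x_1)-g'\big(P'(x-x_1)\big)$$
vanishes on $M'\cap B(x_1,r_0)$.

The function $u\mapsto F(\Psi_y(ru))$ vanishes at every $u_i$. On the unit ball, it differs from its Taylor polynomial of degree $\beta-1$ by $O(r^\beta)$. That polynomial therefore has norm $\lesssim\Lambda r^\beta$. Its constant and linear coefficients give
$$\|F(y)\|\lesssim\Lambda r^\beta,\qquad\|DF(y)|_{T_yM}\|\lesssim\Lambda r^{\beta-1}.$$

The point $y'=y-F(y)$ lies on $M'$. Since $F$ is Lipschitz and $F(x_1)=0$, we have $e:=\|y-y'\|\lesssim\min\{r,\Lambda r^\beta\}$. For every vector $u$, the vector $u-DF(y)u$ is tangent to $M'$ at $y'$. Hence the orthogonal projections onto $T_yM$ and $T_{y'}M'$ differ in norm by some $\vartheta\lesssim\Lambda r^{\beta-1}$.

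It follows that the component of $z-y'$ in $T_{y'}M'$ has norm $\tau\le d\vartheta+e$. Its normal component has norm at most $\zeta/2$. By (G1), every $x\in M'$ satisfies
$$\|z-x\|^2\ge\|z-y'\|^2-2\tau\|x-y'\|+\tfrac12\|x-y'\|^2\ge\|z-y'\|^2-2\tau^2.$$
Therefore $|\operatorname{dist}^2(z,M')-d^2|\lesssim de+e^2+d^2\vartheta^2$. The claim follows because $2\beta-2\ge\beta$. $\blacksquare$

Let $\hat\eta^{(i)}$ be the estimate computed without $y_i$, and let $\hat\eta^{(0)}=\hat\eta$. Put
$$\operatorname{Err}(z)=\max_{0\le i\le N}|\hat\eta^{(i)}(z)-\eta(z)|.$$

**Lemma 8.** *Fix $q\ge1$, and let $m$ be large enough in terms of $q,k,\beta$. If $d=\operatorname{dist}(z,M)\le\zeta/4$, then*
$$\|\operatorname{Err}(z)\|_q\lesssim(d+h)h^\beta.$$
*Moreover, $S_m(z)\subset B(\pi(z),R(z))$ for a random radius with $\mathbb P(R(z)>t)\lesssim e^{-c(t/h)^k}$.*

*Proof.* Put $y=\pi(z)$ and $s(x)=(\|z-x\|^2-d^2)^{1/2}$ for $x\in M$. By (G1),
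$$\tfrac12\|x-y\|^2\le s(x)^2\le\tfrac32\|x-y\|^2.$$
Let $s_*$ be the $(m+2)$-th smallest of the values $s(y_i)$, and let $R=2s_*$. The $m+1$ nearest sample points lie in $B(y,R)$. If $R>t$, then $B(y,t/4)$ contains at most $m+1$ sample points. A binomial tail bound and (G2) give the stated tail for $R$.

By (G1), $y$ is the only critical point of $s^2$ in $\{s\le r_1\}$. The level sets of $s$ in this region are therefore $\mu$-null. Condition on $s_*$, and suppose that $R\le r_1$. The $m+1$ nearest points, listed by index, are then i.i.d. from $\mu(\,\cdot\mid s<s_*)$. Write them as $\Psi_y(Ru_i)$. Since $\mu(s<s_*)\gtrsim R^k$, the $u_i$ have density $\lesssim1$ on the unit ball.

We use the Remez inequality of Brudnyi and Ganzburg (1973). It says that for $Q\in\mathsf P$ with $\|Q\|=1$, the set $\{|Q|\le t\}$ in the unit ball has volume $\lesssim t^{1/(\beta-1)}$.

Let $\Lambda$ be the least constant for which every $m$ of the $u_i$ are $\Lambda$-norming. For $t<1$, the unit sphere of $\mathsf P$ has a $t$-net of size at most $(3/t)^{\dim\mathsf P}$. If $\Lambda>1/t$, some member of the net has absolute value at most $2t$ at $m$ of the points. Thus
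$$\mathbb P(\Lambda>1/t\mid s_*)\lesssim t^{\,m/(\beta-1)-\dim\mathsf P}.$$
For large $m$, this gives $\mathbb E[\Lambda^{2q}\mid s_*]\lesssim1$.

Each $\hat\eta^{(i)}(z)$ uses $m$ of the $m+1$ nearest points. When $R\le r_1$, Lemma 7 therefore gives $\operatorname{Err}(z)\lesssim\Lambda^2(d+R)R^\beta$. When $R>r_1$, we have $\operatorname{Err}(z)\le\eta(z)\lesssim R^{\beta+1}$. Integrating against the tail of $R$ completes the proof. $\blacksquare$

### C.2 Bias and fluctuation after mollification

Define two sample-independent fields,
$$V_M=\nabla(\chi_\ell*\eta),\qquad V_\mu=\mathbb E\,\hat V.$$
Set $q=4D$, and fix $m$ so that Lemma 8 holds with exponent $2q$.

**Lemma 9.** *For every $x\in\mathcal T_\ell(M)$:*

1. $\|V_M(x)-(x-\pi(x))\|\lesssim\ell^\beta$;
2. $\|\hat V(x)-V_M(x)\|_q\lesssim h^\beta$;
3. $\|\hat V(x)-V_\mu(x)\|_q\lesssim h^\beta(h/\ell)^{k/2}$.

*Proof.* **Part 1.** Let $y=\pi(x)$. Replace $g_y$ by its Taylor polynomial of degree $\beta-1$, and let $\tilde\eta$ be half the squared distance to the resulting graph.

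For $z\in B(y,2\ell)$, the nearest points on both graphs lie in $B(y,4\ell)$. There the graphs are $O(\ell^\beta)$ apart. Hence $|\eta-\tilde\eta|\lesssim\ell^{\beta+1}$ on $B(y,2\ell)$.

The polynomial has bounded coefficients. By the inverse function theorem for its normal map, $\tilde\eta$ has uniformly bounded derivatives through order $\beta+1$ on a fixed ball around $y$. The two graphs share their tangent space at $y$, so $\nabla\tilde\eta(x)=x-y$. Using $\|\nabla\chi_\ell\|_{L^1}\lesssim1/\ell$ and the vanishing moments of $\chi$, we get
$$V_M(x)=(\chi_\ell*\nabla\tilde\eta)(x)+O(\ell^\beta)=x-y+O(\ell^\beta).$$

**Part 2.** Lemma 8 gives $\|\operatorname{Err}(z)\|_{2q}\lesssim\ell h^\beta$ on $B(x,\ell)$. Apply Minkowski's inequality and $\|\nabla\chi_\ell\|_{L^1}\lesssim1/\ell$.

**Part 3.** We use a moment form of the Efron–Stein inequality. If $W$ is a function of $S$, and each $W^{(i)}$ does not depend on $y_i$, then
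$$\|W-\mathbb EW\|_q^2\lesssim\Big\|\sum_i(W-W^{(i)})^2\Big\|_{q/2}. \tag{12}$$
Indeed, let $\mathbb E_i$ denote conditioning on $y_1,\dots,y_i$. The martingale differences of $W$ are $(\mathbb E_i-\mathbb E_{i-1})(W-W^{(i)})$. Burkholder's (1973) inequality bounds $\|W-\mathbb EW\|_q$ by a constant times the $L^q$ norm of their square function. Stein's (1970) inequality,
$$\Big\|\Big(\sum_i|\mathbb E_if_i|^2\Big)^{1/2}\Big\|_q\lesssim\Big\|\Big(\sum_i|f_i|^2\Big)^{1/2}\Big\|_q,$$
then removes the conditional expectations.

Let $\hat V^{(i)}$ be the field computed without $y_i$, and let $\Delta_i=\hat\eta-\hat\eta^{(i)}$. Then
$$\sum_i\|\hat V(x)-\hat V^{(i)}(x)\|^2\lesssim\ell^{-2D-2}\iint_{B(x,\ell)^2}\sum_i|\Delta_i(z)|\,|\Delta_i(z')|\,dz\,dz'.$$
A summand vanishes unless $y_i\in S_m(z)\cap S_m(z')$. So the inner sum is at most
$$4m\operatorname{Err}(z)\operatorname{Err}(z')\,\mathbf 1\{\|\pi(z)-\pi(z')\|\le R(z)+R(z')\}.$$
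By Hölder's inequality and Lemma 8, its $L^{q/2}$ norm is
$$\lesssim\ell^2h^{2\beta}\exp\big(-c\,\|\pi(z)-\pi(z')\|^k/h^k\big).$$

By (G2) and (G3), the exponential has integral $\lesssim h^k\ell^{D-k}$ over $z'\in\mathcal T_{2\ell}(M)$. The integral over $z$ contributes $\ell^D$. Apply (12) to each coordinate of $\hat V(x)$. Its right side is $\lesssim h^{2\beta}(h/\ell)^k$, as required. $\blacksquare$

### C.3 From fields to distributions

We treat both surrogates together. Let $(V,\gamma)$ be either
$$\big(V_\mu,\ (h/\ell)^{\beta+k/2}\big)\qquad\text{or}\qquad\big(V_M,\ (h/\ell)^\beta\big).$$
In both cases $\gamma\le1$. By Lemma 9, we can fix $\varepsilon$ so small that, on $\mathcal T_\ell(M)$,
$$\|V(x)-(x-\pi(x))\|\le\alpha/8,\qquad\|\hat V(x)-V(x)\|_q\lesssim\alpha\gamma. \tag{13}$$

**Step 1: the surrogates.** Put $w=\varphi(V/\alpha)\mathbf 1_{\mathcal T_\ell(M)}$, and let the surrogate have density $w^2/\|w\|_{L^2}^2$. It is geometric when $V=V_M$. By (13),
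$$\mathbf 1_{\mathcal T_{\alpha/8}(M)}\le w\le\mathbf 1_{\mathcal T_\alpha(M)}.$$
By (G3), $\|w\|_{L^2}^2\asymp\alpha^{D-k}$. For the same reason, the surrogate gives mass $\gtrsim\mu(B)$ to $\mathcal T_\alpha(M)\cap\pi^{-1}(B)$ for every geodesic ball $B$. This proves the support and coverage claims. Choose the constant in $z_0$ so that $\|w\|_{L^2}\ge2z_0$ for all $\mu$.

**Step 2: comparing the weights.** Let $d=\operatorname{dist}(x,M)$. There are three cases.

- If $d\le\alpha$, then $\mathbb P(\operatorname{dist}(x,S)>\ell)\le e^{-c(\ell/h)^k}\lesssim\gamma^4$. Since $\varphi$ is Lipschitz, (13) gives $\|\hat w(x)-w(x)\|_4\lesssim\gamma$.
- If $\alpha<d\le\ell$, then $w(x)=0$, and $\hat w(x)\ne0$ forces $\|\hat V(x)-V(x)\|\ge3d/8$. Markov's inequality gives $\|\hat w(x)\|_4^2\lesssim(\alpha\gamma/d)^{2D}$.
- If $d>\ell$, both weights vanish.

Integrating in normal coordinates,
$$\int\|\hat w(x)-w(x)\|_4^2\,dx\lesssim\gamma^2\alpha^{D-k}\asymp\gamma^2z_0^2. \tag{14}$$

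**Step 3: normalization.** Let $\Xi=\|\hat w-w\|_{L^2}$. By Minkowski's inequality and (14), $\|\Xi\|_4\lesssim\gamma z_0$.

Let $\hat f$ and $f$ be the square-root densities of $\hat\mu$ and the surrogate with respect to $\lambda=\operatorname{Leb}+\delta_0$. Since $|Z-\|w\|_{L^2}|\le\Xi$, away from the atom we have
$$|\hat f-f|\le\frac{|\hat w-w|+f\,\Xi}{z_0}.$$
At the atom, $f=0$ and $\hat f\le\mathbf 1\{\Xi\ge z_0\}\le\Xi/z_0$. Therefore
$$\mathbb E\int(\hat f-f)^2\,d\lambda\le\int\|\hat f(x)-f(x)\|_4^2\,d\lambda(x)\lesssim\gamma^2. \tag{15}$$
The two values of $\gamma^2$ have orders $n^{-1-2\beta/k}$ and $n^{-2\beta/k}$. This proves both risk bounds.

**Step 4: mutual information.** With $\operatorname{Ent}(W)=\mathbb E[W\log(W/\mathbb EW)]$, we have
$$I(S;X)=\int\operatorname{Ent}\big(\hat f(x)^2\big)\,d\lambda(x).$$
For $Y=W-\mathbb EW$, Rothaus's (1985) inequality states that $\operatorname{Ent}(W^2)\le\operatorname{Ent}(Y^2)+2\mathbb EY^2$. Jensen's inequality gives
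$$\operatorname{Ent}(Y^2)\le\mathbb EY^2\,\log\frac{\mathbb EY^4}{(\mathbb EY^2)^2}\le2\|Y\|_4^2.$$
Hence $\operatorname{Ent}(W^2)\le16\|W-a\|_4^2$ for every constant $a$. Take $W=\hat f(x)$ and $a=f(x)$, and apply (15) with $V=V_\mu$. $\blacksquare$

## D Proofs of the corollaries

**Proof of Corollary 5.** Let $\nu_\mu$ be the unconditional law of $X$. It is an $(\alpha,c)$-faithful surrogate. Since $\mathrm{KL}\ge H^2$ and $H^2$ is convex in each argument,
$$I(S;X)\ge\mathbb E\,H^2\big(\operatorname{Law}(X\mid S),\nu_\mu\big),\qquad\mathbb E\,H^2(\hat\mu,\hat\mu')\ge\mathbb E\,H^2(\hat\mu,\nu_\mu).$$
Theorem 2 gives both lower bounds.

For the upper bounds, use the generator and surrogate $\nu$ of Theorem 4. This surrogate has no mass outside the tube, so
$$\mathbb P(\operatorname{dist}(X,M)>\alpha)\le\operatorname{Risk}(\hat\mu,\nu)\le1-c$$
for large $n$. The information bound is part of Theorem 4. The triangle inequality gives $\mathbb E\,H^2(\hat\mu,\hat\mu')\le4\operatorname{Risk}(\hat\mu,\nu)$. $\blacksquare$

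**Proof of Corollary 6.** Here $n=\sqrt N$ up to logarithmic factors. Sufficiency of the two thresholds follows from Theorem 4 and Markov's inequality.

For necessity, suppose that $H^2(\hat\mu,\nu_\mu)\le\rho=\tilde O(1/N)$ with probability at least $2/3$ for every $\mu$. We use the standard median argument. Run the generator on $B=\lceil18\log N\rceil$ independent training sets. Return an output that lies within Hellinger distance $2\sqrt\rho$ of more than half of the outputs, or the first output if there is none.

By Hoeffding's inequality, more than half of the outputs are within $\sqrt\rho$ of $\nu_\mu$, except with probability $e^{-B/18}\le1/N$. On that event, a qualifying output exists, and every qualifying output is within $3\sqrt\rho$ of $\nu_\mu$.

The new generator uses $BN$ samples and has risk at most $9\rho+2/N=\tilde O(1/N)$ toward the same surrogate. Coverage implies faithfulness, so Theorem 2 forces $\frac12+\frac\beta k\ge1$. If the surrogate is geometric, Theorem 3 forces $\frac\beta k\ge1$. $\blacksquare$
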